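# Through the SMOTE Screen: Asymptotically Optimal Reconstruction of Minority Records

Claude

*Autonomous unpublished manuscript*

## Abstract

Real minority records can be reconstructed exactly from the output of SMOTE. With $k$ neighbors and imbalance ratio $r$, the guarantee of Ganev et al. (ICLR 2026) bounds the expected fraction of missed records by roughly $e^{-(r-1)/k}$. We determine the optimal miss rate as $r\to\infty$, including its leading constant, for data with no four coplanar records.

Let $\beta$ be the expected fraction of records that SMOTE interpolates with at most one other record. For almost every dataset, no attack has a miss rate below $\beta$. We give an attack, RaySMOTE, with perfect precision and miss rate
$$(1+o(1))\,\beta=O\big(\min\{k,r\}\,e^{-(k-1)(r-1)/k}\big),$$
which multiplies the previous exponent by $k-1$. The attack needs to know neither $k$ nor $r$, and the bound involves no Poisson approximation. Polynomial time suffices for $k\le r-1$, and for $k$ up to any fixed power of $r$ if the data are in general position in a large enough fixed dimension. An exhaustive version attains the same rate uniformly over all $k\ge3$.

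## 1 Introduction

SMOTE [1] balances a dataset by placing synthetic points on segments between neighboring minority records. Ganev et al. [2] showed that this geometry reveals the records. Their attack, ReconSMOTE, detects lines carrying three synthetic points and reports the points where three such lines meet. With $\lambda=(r-1)/k$, their recall guarantee [2, Theorem 3], proved under a Poisson approximation, is
$$1-\mathbb E[\mathrm{Recall}]\le \frac{k}{k-2}\,e^{-\lambda}\Big(1+\lambda+\frac{\lambda^2}{2}\Big).\tag{1}$$
We call the left side the *miss rate*.

Two questions remain. First, how much can the best attack recover? ReconSMOTE needs nine well-placed synthetic points to certify a record, and (1) comes with no converse. Second, does a large $k$ protect the data? The bound becomes vacuous when $k$ is large relative to $r$.

**Roadmap.** Our starting point is that, once a record is known, one synthetic point gives the direction to a neighbor. RaySMOTE first recovers some records, called *anchors*. It then casts rays from the anchors through all synthetic points and reports the crossings. Most rays point at nothing, but we prove that they never create a false record. Our results are as follows.

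- No attack has a miss rate below $\beta$ (Theorem 1).
- RaySMOTE has perfect precision (Theorem 2) and an explicit recall bound that improves (1) for all $k\ge3$ and $r>1$ (Theorem 3).
- Its miss rate is $(1+o(1))\beta$ as $r\to\infty$ (Theorems 4–6 and Table 1). Since $\beta$ is computed from the dataset's own neighbor graph, this is optimality dataset by dataset.

| Attack | Range of $k\ge 3$ | Miss rate | Time |
|---|---|---|---|
| ReconSMOTE [2] | all | bound (1) | polynomial |
| RaySMOTE | $k\le\rho$ | $\le(1+Ce^{-c\rho})\beta$ | polynomial |
| RaySMOTE$_\ell$ | $k\le c_\ell\rho^\ell/\log\rho$ | $\le(1+C_\ell/\rho)\beta$ | polynomial for fixed $\ell$ |
| RaySMOTE$_\infty$ | all | $\le(1+Ce^{-c\rho})\beta$ | finite |
| Any attack | all | $\ge\beta$ | unrestricted |

**Table 1:** Guarantees, with $\rho=r-1$ and $\beta\le\min\{k,1+2\rho\}e^{-(k-1)\lambda}$. The third row assumes general position in dimension at least $2\ell-1$.

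**Implications.**

1. At large imbalance, $\beta$ measures how many records escape exact reconstruction. A data holder can compute it without running an attack.
2. Increasing $k$ gives no information-theoretic protection. A sufficiently large constant imbalance ratio exposes 99% of the minority records in expectation, for every $k\ge 3$.

## 2 Preliminaries

**Notation.** The minority *records* are $x_1,\dots,x_n\in\mathbb R^d$, with $n\ge k+1$. We put $\rho=r-1$, $m=\rho n$ and $\lambda=\rho/k$. The letters $c,C$ denote positive absolute constants, and a subscript $\ell$ allows dependence on $\ell$. A *record line* is a line through two records.

**SMOTE.** We use the formulation in [2]. There is an *arc* $(i,j)$ whenever $x_j$ is among the $k$ nearest neighbors of $x_i$. Independently for $t=1,\dots,m$, SMOTE draws one of the $nk$ arcs uniformly, draws a weight $u_t\sim U(0,1)$, and releases the *sample*
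$$s_t=x_i+u_t(x_j-x_i).$$
The records $x_i,x_j$ are its *parents*. The samples form $D_{syn}$.

An *edge* is an unordered pair supporting one or two arcs. It is *sampled* if it receives at least one sample, and *rich* if it receives at least three. In the *Poisson model*, the arc counts are instead independent $\mathrm{Poisson}(\lambda)$ variables.

**The Benchmark.** Define
$$\beta_v=\Pr\{\text{at most one edge at }v\text{ is sampled}\},\qquad \beta=\frac1n\sum_v\beta_v .$$
For $k\ge3$,
$$e^{-3\rho}\le\beta\le\min\{k,\,1+2\rho\}\,e^{-(k-1)\lambda}.\tag{2}$$

For the lower bound, let $\pi_v$ be the probability that a sample has parent $x_v$. The $\pi_v$ average to $2/n$, and $n\ge4$. Convexity gives $\beta\ge\frac1n\sum_v(1-\pi_v)^m\ge(1-2/n)^m\ge16^{-\rho}$.

For the upper bound, the event defining $\beta_v$ forces $k-1$ of the arcs leaving $v$ to be empty. A union bound over the remaining arc gives $k(1-\frac{k-1}{nk})^m$. Alternatively, either no arc leaving $v$ is used, or some sample uses one and all other samples avoid the other $k-1$. This gives $(1-\frac1n)^m+\rho(1-\frac{k-1}{nk})^{m-1}$.

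## 3 Related Work

The closest work is [2], from which we take the model and the detection of lines by collinear triples. Its Theorem 4 refines (1) using binomial counts and mutual neighbors. When all edges are mutual, this improves the decay to about $e^{-2\lambda}$. In that case $\beta\le ke^{-2(k-1)\lambda}$, so our exponent is again $k-1$ times larger. Lautraite et al. [3] extend ReconSMOTE by also intersecting lines through close pairs of samples. Their extension is evaluated empirically and gives up perfect precision. We know of no earlier recall guarantee stronger than those of [2], and of no converse.

Reconstruction from SMOTE is an affine form of dictionary learning with two atoms per sample. Identifying atoms by intersecting subspaces is an established idea there [4, 5]. Sitharam, Tarifi and Wang [6] count degrees of freedom to characterize the rigidity of a *given* incidence structure with generic pins. Our exhaustive rule uses a count of the same kind, but must also exclude incorrect structures. Reconstruction from mixtures has also been studied for InstaHide [7], which has a different sampling model.

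The ray step resembles one round of two-neighbor bootstrap percolation [8]. Following a rough recovery by a local step that matches an informed observer is familiar from community detection [9]. Our converse holds even for the informed adversary of [10], who knows every record except the target.

## 4 Optimal Reconstruction vs. SMOTE

### 4.1 Adversarial Model

**Assumptions.** The adversary sees one dataset $D_{syn}$ and knows that SMOTE produced it. As in the analysis of [2], arithmetic is exact.

**Objectives.** An attack is a measurable, possibly randomized, map from $D_{syn}$ to a countable list of points. It has perfect precision if almost surely every listed point is a record. Its recall is the fraction of records listed.

**Data Assumptions.** The following hold throughout.

**Assumption 1 (General position).** Any four records are affinely independent. In particular, $d\ge3$.

**Assumption 2 (Minimum $k$).** $k\ge3$.

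Assumption 1 holds almost surely if $d\ge3$ and the records have a joint density. It is stronger than the assumption in [2] that no three records are collinear. However, the precision claim in [2, Theorem 2] also needs more than non-collinearity. Take the six records $\pm e_1,\pm e_2,\pm e_3$ with $k=5$. No three are collinear, yet the three-line rule accepts the origin once the three diagonals are rich. The recall bounds in Theorems 3 and 4 use only non-collinearity.

### 4.2 A Limit on Every Attack

**Theorem 1 (Recall ceiling).** *Fix any attack. For Lebesgue-almost every $(x_1,\dots,x_n)$, the attack misses each $x_v$ with probability at least $\beta_v$. Its miss rate is therefore at least $\beta$.*

*Proof.* Fix the attack's coins and an index $v$. Fix also a sequence of $m$ ordered pairs of distinct indices in which $v$ is paired with at most one index $j$. If $v$ does not occur, choose any $j\ne v$. Using these pairs as parents, regard $D_{syn}$ as a function of the records and weights, whether or not the pairs are arcs.

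Write $x_v=x_j+R\omega$ with $R>0$ and $\|\omega\|=1$. Every sample with parent $x_v$ equals $x_j+y_t\omega$, where $y_t$ is $Ru_t$ or $R(1-u_t)$. Replace $x_v$ and these weights by $R$, $\omega$ and the $y_t$. Away from $x_v=x_j$, this change of variables is a diffeomorphism onto its image, so it preserves null sets.

In the new variables, $D_{syn}$ does not depend on $R$. With all other variables fixed, only countably many values of $R$ put $x_v$ on the output list. Hence the records and weights for which $x_v$ is listed form a null set.

Take the union over the finitely many indices and sequences, and apply Fubini's theorem to the records, weights and coins. For almost every dataset, the event that $x_v$ is listed while at most one edge at $v$ is sampled has probability zero. ∎

The other records do not depend on $R$ either, so the bound for $x_v$ persists if they are given to the adversary.

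### 4.3 Reconstruction Attack

For distinct points $x,s$, let $R(x,s)=\{x+\tau(s-x):\tau>1\}$. This is the open ray that starts at $s$ and points away from $x$.

> **Algorithm 1: RaySMOTE**
>
> **Input:** $D_{syn}$.
>
> 1. Find all lines containing at least three samples. Call them *rich lines*.
> 2. Declare every point on two distinct rich lines an *anchor*.
> 3. Form the *probes*: all rich lines, and all rays $R(x,s)$ with $x$ an anchor and $s$ a sample.
> 4. Output the anchors, and every point that is the only common point of two probes.

**Complexity.** Steps 1 and 2 take $O(m^3d)$ operations. By Theorem 2 there are at most $n$ anchors, hence $O(nm)$ probes. The total cost is $O((m^3+n^2m^2)d)$.

**Accuracy Analysis.** Let $K$ be the field generated over $\mathbb Q$ by the coordinates of the records. It is countable, so almost surely $u_1,\dots,u_m$ are algebraically independent over $K$. We work on this event. Let $K_t$ be the field generated by $K$ and all weights except $u_t$. An affine subspace is *defined over* a field if it is cut out by affine equations with coefficients in that field.

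**Lemma 1 (No accidental incidences).** *If an affine subspace defined over $K_t$ contains $s_t$, then it contains both parents of $s_t$.*

*Proof.* Each defining equation $f=0$ gives $f(x_i)+u_t(f(x_j)-f(x_i))=0$. Since $u_t$ is transcendental over $K_t$, both $f(x_i)$ and $f(x_j)$ vanish. ∎

Applied to single points, the lemma shows that the samples are distinct from one another and from the records.

Call an edge $\{v,j\}$ *usable for $v$* if it is rich, or if it is sampled and $x_j$ is an anchor.

**Lemma 2 (Two usable edges suffice).** *The rich lines are exactly the lines of rich edges. If two edges are usable for $v$, then RaySMOTE outputs $x_v$.*

*Proof.* Suppose a line contains $s_t$ and two other samples. Those two define it over $K_t$, so it contains the parents of $s_t$. This applies to every sample on the line. No three records are collinear, so all these samples come from one edge. Conversely, every rich edge spans a rich line.

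A usable edge $\{v,j\}$ supplies a probe through $x_v$: either its rich line, or $R(x_j,s)$ for a sample $s$ on it. Two such probes lie on different lines, so they meet only at $x_v$. ∎

**Theorem 2 (RaySMOTE perfect precision).** *Almost surely, every output of RaySMOTE is a record. This remains true if any further records are added as anchors.*

*Proof.* By Assumption 1, two distinct record lines can meet only at a record. Hence all anchors are records.

Let $z$ be the only common point of two probes. Each probe is open in its supporting line, so the two supporting lines differ. If both are record lines, then $z$ is a record.

Otherwise, one probe is $R(x,s_t)$, where the record $x$ differs from the parents $a,b$ of $s_t$. We derive a contradiction. The plane $\Pi=\mathrm{aff}\{x,a,b\}$ contains no other record. Let $\phi$ be the affine function on $\Pi$ with $\phi(x)=1$ and $\phi(a)=\phi(b)=0$. Since $\phi(s_t)=0$ and $z$ lies beyond $s_t$,
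$$\phi(z)<0.$$
The barycentric coordinates of $z$ at $a$ and $b$ are positive. Thus $z$ lies on none of the three record lines in $\Pi$.

Let $L$ be the supporting line of the second probe. It contains $z$ and differs from the first supporting line, so it contains neither $x$ nor $s_t$. It is therefore a record line, or the line through a record and a sample other than $s_t$. In both cases $L$ is defined over $K_t$.

The plane spanned by $L$ and $x$ is also defined over $K_t$. It contains $x$ and $z$, hence $s_t$. By Lemma 1 it contains $a$ and $b$, so it equals $\Pi$. Thus $L\subset\Pi$.

Since $z\in L$, the line $L$ is not a record line. The second probe is therefore a ray $R(x',s')$ with $x'\in\{a,b\}$ and $s'\in\Pi$. The plane $\Pi$ is defined over $K$, so Lemma 1 puts both parents of $s'$ in $\{x,a,b\}$. Hence $\phi(s')\ge0$, while $\phi(x')=0$. It follows that $\phi\ge0$ on $R(x',s')$, contradicting $\phi(z)<0$. ∎

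We first bound the recall in the Poisson model, for direct comparison with (1). Let
$$\Phi(q)=q^k+k(1-q)q^{k-1}$$
be the probability of at most one success in $k$ independent trials that each fail with probability $q$. Put $q_3=e^{-\lambda}(1+\lambda+\lambda^2/2)$.

**Theorem 3 (RaySMOTE expected recall, approximate).** *In the Poisson model,*
$$1-\mathbb E[\mathrm{Recall}]\le\Phi(q),\qquad\text{where }\ q=e^{-\lambda}\Big(1+\Phi(q_3)\big(\lambda+\tfrac{\lambda^2}{2}\big)\Big).$$

*Proof.* Fix $v$. Call an arc $(v,j)$ successful if it has at least three samples, or if it has at least one sample and two arcs leaving $j$ have at least three each. The edge of a successful arc is usable for $v$.

The arc fails with probability $e^{-\lambda}+e^{-\lambda}(\lambda+\lambda^2/2)\Phi(q_3)=q$. Its success depends only on $(v,j)$ and the arcs leaving $j$. These sets of arcs are disjoint for different $j$, so the $k$ trials are independent. Now apply Lemma 2. ∎

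We have $q\le q_3$, and $\Phi(q_3)\le kq_3/(k-1)$ by Markov's inequality. Hence Theorem 3 always improves (1).

We now return to exact SMOTE. The next lemma shows that even a fairly unreliable source of anchors gives an almost optimal miss rate.

A *certificate* for $j$ is a property of the arc counts that is preserved by adding samples and guarantees that $x_j$ is an anchor. In the *reduced model at $v$*, arcs incident to $v$ are empty, and all other arcs have independent $\mathrm{Poisson}(\lambda/4)$ counts. Given a choice of certificates, let $p_v(A)$ be the probability in this model that no member of $A$ has its certificate.

**Lemma 3 (From anchors to recall).** *Let $\rho\ge4$ and $H=20\rho(1+2\lambda)$. Let $\delta,\eta\ge0$, and suppose $p_v(A)\le\delta^{|A|}+\eta$ for every $v$ and every nonempty $A\not\ni v$. Then, for exact SMOTE,*
$$1-\mathbb E[\mathrm{Recall}]\le\beta\,\big(1+(1+10\rho)e^{-4\rho}\big)\big(1+2(e^{\delta H}-1)+2\eta e^H\big).$$

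*Proof.* Fix $v$. Let $\mu_j\in\{\lambda,2\lambda\}$ be the expected number of samples on the edge $\{v,j\}$.

*Step 1: Selecting edges.* Select edges at $v$ one at a time, until their total mean reaches $9\rho$ or none remains. The total is at most $9\rho+2\lambda\le10\rho$. Let $b_v$ be the probability that at most one selected edge is sampled.

If all edges at $v$ are selected, then $b_v=\beta_v$. Otherwise, the selected edges have total probability at least $9/n$, and at least $8/n$ after any one is removed. The last argument for (2) then gives
$$b_v\le(1-9/n)^m+10\rho(1-8/n)^{m-1}\le(1+10\rho)e^{-7\rho}.$$
Using $\beta\ge e^{-3\rho}$, we obtain
$$\frac1n\sum_v b_v\le\beta\big(1+(1+10\rho)e^{-4\rho}\big).\tag{3}$$

*Step 2: Describing a miss.* Suppose $x_v$ is missed although at least two selected edges are sampled. By Lemma 2, at most one of them is usable. Set aside that edge, or any sampled selected edge if none is usable. Let $A\neq\emptyset$ consist of the other endpoints of the remaining sampled selected edges. Then:

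- (i) for each $j\in A$, the edge $\{v,j\}$ has $c_j\in\{1,2\}$ samples;
- (ii) the other $m-J$ samples, where $J=\sum_jc_j$, hit at most one selected edge;
- (iii) the samples avoiding $v$ give no member of $A$ its certificate.

We take a union bound over $A$, the $c_j$, and the indices of the $J$ samples. Summed over the choices of indices, the probability that they land on the prescribed edges is at most $\prod_{j\in A}\mu_j^{c_j}/c_j!$. The other $m-J$ samples are independent of them.

*Step 3: Bounding (ii).* We have $\pi_v\le(k+n-1)/(nk)\le1/2$. If (ii) holds and $J$ further samples all avoid $v$, then the event defining $b_v$ holds. Hence (ii) has probability at most $2^Jb_v$.

*Step 4: Bounding (iii) given (ii).* Partition (ii) according to the index and edge of the first sample that hits a selected edge, with one extra part for no hit. On each part, the samples remain independent. All but at most one of them are conditioned only to avoid certain edges at $v$.

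Each such sample takes every arc not incident to $v$ with probability at least $1/(nk)$. It can therefore be coupled with an unconditioned sample so that the two agree whenever the latter avoids $v$. Since $J\le2(n-1)$ and $m\ge4n$, there are at least $m/2$ such samples.

The reduced model is obtained by drawing $\mathrm{Poisson}(m/4)$ unconditioned samples and discarding those incident to $v$. By Markov's inequality, this Poisson number is at most $m/2$ with probability at least $1/2$. Certificates are preserved by adding samples, so the conditional probability of (iii) is at most $2p_v(A)$.

*Step 5: Summing.* Let $h_j=2\mu_j+(2\mu_j)^2/2$. Over the selected edges, $\sum_jh_j\le H$. Steps 2–4 give
$$\Pr\{x_v\text{ missed}\}\le b_v\Big(1+2\sum_{A\ne\emptyset}p_v(A)\prod_{j\in A}h_j\Big)\le b_v\big(1+2(e^{\delta H}-1)+2\eta e^H\big).$$
Average over $v$ and apply (3). ∎

**Theorem 4 (RaySMOTE expected recall, exact and optimal).** *For exact SMOTE with $k\le\rho$,*
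$$1-\mathbb E[\mathrm{Recall}]\le(1+Ce^{-c\rho})\,\beta.$$
*For $k\le\rho^{4/3}$, the miss rate is at most $(1+C/\rho)\beta$.*

*Proof.* Let the certificate for $j$ be that two arcs leaving $j$ have at least three samples each. In the reduced model these events are independent over $j$.

At least $k-1$ arcs leaving $j\ne v$ avoid $v$. Split them into two groups, each of size at least $k/4$. If the certificate fails, then one group has no arc with three samples.

The function $\nu-\log(1+\nu+\nu^2/2)$ is continuous and positive for $\nu>0$. It is asymptotic to $\nu^3/6$ at zero and to $\nu$ at infinity. Hence $\Pr\{\mathrm{Poisson}(\nu)\le2\}\le e^{-c\min\{\nu,\nu^3\}}$. Taking $\nu=\lambda/4$, the hypothesis of Lemma 3 holds with $\eta=0$ and
$$\delta=2\exp\big(-c\min\{\rho,\rho^3/k^2\}\big).$$
The minimum equals $\rho$ when $k\le\rho$, and is at least $\rho^{1/3}$ when $k\le\rho^{4/3}$. Since $H=O(\rho^2)$, both claims follow for large $\rho$. For bounded $\rho$, they follow from $\beta\ge e^{-3\rho}$ by enlarging $C$. ∎

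**Remarks.** Fix $k$ and $\varepsilon>0$. By Theorem 4 and (2), *all* records are recovered with probability tending to one as $n\to\infty$, provided that $\rho\ge(1+\varepsilon)\frac{k}{k-1}\log n$. To reach the same conclusion, (1) requires $\rho$ to be about $k\log n$.

## 5 Numerical Evaluation

Table 2 evaluates the formulas in the Poisson model at the default $k=5$. The third and fifth columns concern a record that appears on no other record's neighbor list. The third is the exact probability that it has fewer than three rich edges, and the fifth is its value $\beta_v=\Phi(e^{-\lambda})$.

| $r$ | Bound (1) | Three-line rule | Theorem 3 | Limit for any attack |
|---|---|---|---|---|
| 11 | vacuous | 0.80 | 0.084 | $1.5\times10^{-3}$ |
| 16 | 0.71 | 0.36 | $3.0\times10^{-4}$ | $2.9\times10^{-5}$ |
| 21 | 0.40 | 0.091 | $9.9\times10^{-7}$ | $5.5\times10^{-7}$ |
| 26 | 0.21 | 0.016 | $1.1\times10^{-8}$ | $1.0\times10^{-8}$ |

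**Table 2:** Miss probabilities for $k=5$.

The third column shows that a sharper analysis of ReconSMOTE could not give our guarantee for these records.

## 6 RaySMOTE with Relaxed Assumptions on $k$

When $k$ is very large, rich edges are rare. We add further anchors in Step 2 of Algorithm 1 and leave the other steps unchanged. Lemmas 2 and 3 apply as before.

**Polynomially Large $k$.** Fix $\ell\ge2$. RaySMOTE$_\ell$ also declares $z$ an anchor if there are three disjoint sets $P_1,P_2,P_3$, each of $\ell$ samples, such that
$$\mathrm{aff}\,P_i\cap\mathrm{aff}\,P_j=\{z\}\qquad\text{for all }i\ne j.$$
This takes $O_\ell(m^{3\ell}d)$ further operations. Put $c_\ell=96^{2-\ell}/6000$.

**Theorem 5 (Polynomially large $k$).** *Suppose every set of at most $2\ell$ records is affinely independent. Then RaySMOTE$_\ell$ has perfect precision. If $\rho\ge2$ and $k\le c_\ell\rho^\ell/\log\rho$, its miss rate is at most $(1+C_\ell/\rho)\beta$.*

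*Proof.* *Precision.* By Theorem 2, it suffices to show that each new anchor $z$ is a record. The point $z$ is the unique common point of $\mathrm{aff}\,P_1$ and $\mathrm{aff}\,P_2$. Its coordinates are therefore rational functions, over $K$, of the weights in $P_1\cup P_2$. The same holds for the other two pairs. The weights are algebraically independent, and none belongs to all three unions. Hence $z\in K^d$.

Choose a minimal $Q\subseteq P_1$ with $z\in\mathrm{aff}\,Q$. For each $s_t\in Q$, minimality gives
$$\mathrm{aff}\,Q=\mathrm{aff}\big((Q\setminus\{s_t\})\cup\{z\}\big).$$
This subspace is defined over $K_t$, so it contains the parents of $s_t$ by Lemma 1. Thus $\mathrm{aff}\,Q=\mathrm{aff}\,V_1$, where $V_1$ is the set of parents of $Q$. Its dimension is at most $\ell-1$, so $|V_1|\le\ell$.

Construct $V_2$ from $P_2$ in the same way. The set $V_1\cup V_2$ is affinely independent and both hulls contain $z$, so $V_1$ and $V_2$ share a record. This record lies in $\mathrm{aff}\,P_1\cap\mathrm{aff}\,P_2$, and therefore equals $z$.

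*Recall.* A *tether* at $a$ is a path on $\ell$ vertices starting at $a$, whose edges are all sampled and whose last edge has at least two samples. Choose two samples from the last edge and one from each other edge. The affine hull of these $\ell$ samples contains both endpoints of the last edge. Working backwards along the path, it equals the hull of the path's $\ell$ records.

If two tethers share only $a$, their $2\ell-1$ records are affinely independent, so their hulls meet exactly at $x_a$. Three tethers that pairwise share only $a$ thus form a certificate for $a$.

By Theorem 4 and (2), we may assume that $k>\rho^{4/3}$ and that $\rho$ is large in terms of $\ell$. Then $H\le60\rho$. Lemma 4 in Appendix A verifies the hypothesis of Lemma 3 with $\delta=\rho^{-2}$ and $\eta=\rho^{-2\rho}$. Both $e^{\delta H}-1$ and $\eta e^H$ are $O(1/\rho)$. ∎

**Arbitrary $k$.** A *web* consists of:

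- a finite set $W\subset\mathbb R^d$ with no three points collinear;
- a simple graph on $W$ of minimum degree at least $8$;
- an assignment of distinct samples to its edges, each sample lying on the line of its edge.

RaySMOTE$_\infty$ adds all points of all webs to the anchors of Algorithm 1. There are finitely many graphs and assignments, and each gives a system of polynomial equations and inequations for $W$. By the proof below, each system has finitely many solutions. Real quantifier elimination therefore finds them in finite time.

**Theorem 6 (Optimal recall for every $k$).** *RaySMOTE$_\infty$ has perfect precision. For all $k\ge3$ and $\rho>0$, its miss rate is at most $(1+Ce^{-c\rho})\beta$.*

*Proof.* *Precision.* By Theorem 2, it suffices to show that every point of a web $W$ is a record.

Choose a rational linear map to $\mathbb R^3$ that is injective on the union of $W$ and the records. Choose it also to preserve the affine independence of any four records and of any three points of $W$. Such a map exists because these are finitely many nonempty Zariski-open conditions. It leaves the weights unchanged and keeps the records' coordinates in $K$. We may therefore assume $d=3$.

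Let $W'$ be the set of non-records in $W$. Each of its points lies on at most one record line. Each is thus incident to at least seven web edges whose lines are not record lines. In total there are at least $7|W'|/2$ such edges.

The sample assigned to such an edge is the unique intersection of that edge's line with the line through the sample's parents. Both lines are defined over the field $K(W')$ generated by $K$ and the coordinates of $W'$. The sample's weight therefore lies in $K(W')$.

This field has transcendence degree at most $3|W'|$ over $K$, yet it contains at least $7|W'|/2$ algebraically independent weights. Hence $W'=\emptyset$.

*Recall.* The *$8$-core* of a graph is its largest subgraph of minimum degree at least $8$. The $8$-core of the graph of sampled edges gives a web, so membership in it is a certificate.

By Theorem 4 and (2), we may assume that $k>\rho$ and that $\rho$ is large. Then $H\le60\rho$. Lemma 5 in Appendix B verifies the hypothesis of Lemma 3 with $\delta=128e^{-\rho/128}$ and $\eta=0$. ∎

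## 7 Conclusion

For almost every dataset in dimension at least three, the optimal miss rate against SMOTE is $(1+o(1))\beta$ as $r\to\infty$, uniformly in $n$, $d$ and $k\ge3$. To first order, a record escapes exact reconstruction only when SMOTE interpolates it with at most one other record.

**Limitations and Future Work.** Our results assume exact arithmetic, and we report no experiments. The precision guarantees do not cover planar data or data with four coplanar records, which are common with discrete features. The constants in Theorems 4–6 are not optimized, so Theorem 3 is the bound to use at moderate $r$. We do not determine the optimal recall at small $r$. It is also open whether polynomial time suffices for every $k$ in a fixed dimension.

**Ethics Statement.** This work is mathematical and uses no personal data. It is intended to help data holders assess a SMOTE release before making it.

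## References

[1] N. V. Chawla, K. W. Bowyer, L. O. Hall, W. P. Kegelmeyer. SMOTE: Synthetic minority over-sampling technique. *JAIR* 16, 2002.

[2] G. Ganev, R. Nazari, R. Davison, A. Dizche, X. Wu, R. Abbey, J. Silva, E. De Cristofaro. SMOTE and mirrors: Exposing privacy leakage from synthetic minority oversampling. *ICLR*, 2026. arXiv:2510.15083.

[3] H. Lautraite, T. Allard, A.-S. Charest, J.-F. Rajotte, S. Gambs. Neighborhood watch: Privacy risks in seeded local combination synthetic data. arXiv:2608.27037, 2026.

[4] C. J. Garfinkle, C. J. Hillar. On the uniqueness and stability of dictionaries for sparse representation of noisy signals. arXiv:1606.06997.

[5] A. Novikov, S. White. Dictionary learning for the almost-linear sparsity regime. arXiv:2210.10855.

[6] M. Sitharam, M. Tarifi, M. Wang. Combinatorial rigidity of incidence systems and application to dictionary learning. arXiv:1603.04109.

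[7] B. Huang, Z. Song, R. Tao, J. Yin, R. Zhang, D. Zhuo. InstaHide's sample complexity when mixing two private images. arXiv:2011.11877.

[8] S. Janson, T. Łuczak, T. Turova, T. Vallier. Bootstrap percolation on the random graph $G_{n,p}$. *Annals of Applied Probability* 22, 2012.

[9] E. Abbe, A. S. Bandeira, G. Hall. Exact recovery in the stochastic block model. *IEEE Transactions on Information Theory* 62, 2016.

[10] B. Balle, G. Cherubin, J. Hayes. Reconstructing training data with informed adversaries. *IEEE Symposium on Security and Privacy*, 2022.

## A Anchors from Tethers

**Lemma 4 (Joint failure of tethers).** *Let $\rho$ be sufficiently large in terms of $\ell$, and let $\rho^{4/3}<k\le c_\ell\rho^\ell/\log\rho$. For the three-tether certificate,*
$$p_v(A)\le\rho^{-2|A|}+\rho^{-2\rho}.$$

*Proof.* By passing to a subset of $A$, it suffices to prove $p_v(A)\le\rho^{-2|A|}$ when $|A|\le\lceil\rho\rceil$. Put
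$$g=\lfloor\rho/48\rfloor,\qquad N=\lceil6000\,k\log\rho/\rho^2\rceil .$$
Since $g\ge\rho/96$, the bound on $k$ gives $N\le g^{\ell-2}$.

Give each sample of the reduced model one of three colors uniformly at random. The counts for each arc and color are then independent $\mathrm{Poisson}(\rho/(12k))$ variables. Give the arcs into $v$ dummy counts with the same law. They will never be used in a tether.

Maintain a forbidden set $Z$, initially $A\cup\{v\}$. For each $a\in A$ and each color in turn, run the following search using only that color.

1. Set $S_0=\{a\}$.
2. For $i=1,\dots,\ell-2$, reveal one at a time the samples on arcs leaving $S_{i-1}$. Whenever the arc's head is outside $Z$, add it to both $S_i$ and $Z$. Stop when $|S_i|=\min\{g^i,N\}$, and fail if the samples run out first.
3. Find an arc from $S_{\ell-2}$ to a vertex outside $Z$ that has at least two samples, and add its head to $Z$. Fail if there is none.

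If all three searches from $a$ succeed, they give three tethers that pairwise share only $a$. Throughout the process,
$$|Z|\le1+\lceil\rho\rceil(1+3\ell N)=O_\ell(\rho+k\log\rho/\rho),$$
so $|Z|\le k/2$ for large $\rho$. The samples of a given color leaving a given vertex are examined in at most one stage. They are therefore independent of everything revealed before that stage.

Consider a stage of Step 2, with $s=|S_{i-1}|$. It has $\mathrm{Poisson}(s\rho/12)$ samples available. Each has its head outside the current $Z$ with conditional probability at least $1/2$. At most $sg$ new vertices are needed. By the Poisson Chernoff bound, the stage fails with probability at most
$$\Pr\{\mathrm{Poisson}(s\rho/24)\le s\rho/48\}\le e^{-\rho/192}.$$

In Step 3, $|S_{\ell-2}|=N$, so at least $Nk/2$ arcs are eligible. Each independently has at least two samples with probability at least $\frac16(\rho/(12k))^2$. This step fails with probability at most
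$$\exp\big(-N\rho^2/(1728k)\big)\le\rho^{-3}.$$

Conditionally on the searches from earlier members of $A$, some search from $a$ thus fails with probability at most $3(\ell e^{-\rho/192}+\rho^{-3})\le\rho^{-2}$. Multiplying over $a\in A$ proves the claim. ∎

## B Anchors from the Core

**Lemma 5 (Joint absence from the core).** *Let $\rho$ exceed a sufficiently large absolute constant, and let $k>\rho$. For the $8$-core certificate,*
$$p_v(A)\le\big(128e^{-\rho/128}\big)^{|A|}.$$

*Proof.* Let $G$ be the graph of all edges avoiding $v$, on the vertices other than $v$. Its minimum degree is at least $k-1$. In the reduced model, its edges are sampled independently, each with probability at least $p=1-e^{-\lambda/4}\ge\lambda/8$. By monotonicity, we may take this probability to be exactly $p$. Put $D_j=p\deg_G(j)$, so that $D_j\ge\rho/16$.

Suppose $A$ is disjoint from the $8$-core. In the sampled graph induced on the non-core vertices, let $S$ be the union of the components that meet $A$. Then $S$ has a spanning forest $F$ of sampled edges in which each tree contains exactly one vertex of $A$.

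The core is obtained by repeatedly deleting a vertex of degree at most $7$. Charge each sampled edge touching $S$ to its first deleted endpoint. That endpoint is a non-core vertex in or adjacent to $S$, so it belongs to $S$. Hence the number $Y_S$ of sampled edges touching $S$ is at most $7|S|$.

Now fix a forest $F$ in $G$ with vertex set $S$ and $f$ edges. Let $e(S)\ge\frac12\sum_{j\in S}\deg_G(j)$ be the number of edges of $G$ touching $S$. Markov's inequality gives
$$
\begin{aligned}
\Pr\{F\text{ sampled},\ Y_S\le7|S|\}
&\le2^{7|S|}\,\mathbb E\big[\mathbb I\{F\text{ sampled}\}\,2^{-Y_S}\big]\\
&=2^{7|S|}(p/2)^f(1-p/2)^{e(S)-f}\\
&\le p^f\prod_{j\in S}128e^{-D_j/4}.
\end{aligned}
$$
Call the last expression the *score* of $F$. Let $T_a$ be the total score of all trees in $G$ rooted at $a$. A union bound over forests, dropping the requirement that their trees be disjoint, gives $p_v(A)\le\prod_{a\in A}T_a$.

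Let $T_a^{(h)}$ be the total score of those trees that have depth at most $h$. We show by induction on $h$ that $T_a^{(h)}\le128e^{-D_a/8}$ for every $a$. This is immediate for $h=0$.

For large $\rho$, the induction hypothesis implies $T_j^{(h-1)}\le1/8$ for every $j$. A rooted tree is determined by the children of its root and their subtrees, so
$$T_a^{(h)}\le128e^{-D_a/4}\prod_{j\sim a}\big(1+pT_j^{(h-1)}\big)\le128e^{-D_a/4}e^{D_a/8}=128e^{-D_a/8}.$$
Since $G$ is finite, $T_a\le128e^{-D_a/8}\le128e^{-\rho/128}$. ∎
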